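# Sharp convergence rates for least squares variational inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares variational inference (LSVI) fits an exponential family to a target by repeatedly regressing the log-target on the sufficient statistic. Le Fay, Chopin and Barthelmé proved convergence for a two-sample variant, assuming bounded iterates. With $N$ draws per iteration their bound stalls at $O(1/N)$, and $N$ must grow linearly with the number $k$ of iterations. We analyse the single-sample algorithm that is used in practice, for any regular exponential family, and we prove rather than assume that its iterates stay bounded. On an event of high probability, the Monte Carlo part of the excess Kullback-Leibler divergence is $O\big(\sigma^2m/(\mu kN)+\sigma^2m^2/(\mu N^2)\big)$. Here $m$ is the number of regressors, $\mu$ the relative strong convexity constant and $\sigma$ the size of the regression residual. The required $N$ is linear in $m$ and logarithmic in $k$. We show that the order $N^{-2}$ is exact, and that a correction step removes this term at fixed $N$. With $n$ evaluations of the target in total, LSVI reaches an error $O(\sigma^2m/(\mu n))$, and we prove a matching lower bound for all algorithms.

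## 1 Introduction

This paper is about the accuracy of gradient-free variational inference (VI). We can evaluate $f=\log\pi$, where $\pi$ is an unnormalised density, and we wish to solve

$$\min_{q\in\mathcal Q}\ \mathrm{KL}(q\mid\bar\pi),\qquad \bar\pi=\pi\Big/\!\int\pi ,$$

over an exponential family $\mathcal Q$. Salimans and Knowles [2] observed that the solution is a fixed point of a linear regression. Le Fay, Chopin and Barthelmé [1] built LSVI on this observation. Each iteration draws $N$ points from the current approximation, computes an ordinary least squares (OLS) fit of $f$, and moves towards it.

LSVI is a stochastic natural gradient descent (NGD) with a biased gradient. Rates for stochastic NGD are known for conjugate models [3] and for mean-field Gaussians with projection [4]. They are also known for Gaussian approximations of strongly log-concave targets, given gradients and Hessians [5]. For general exponential families, Guilmeau, Hendrikx and Forbes [6] obtain the rate $O(1/(kN))$. They assume that the gradient estimate is unbiased, that the iterates stay in the parameter space, and that a Bregman variance [7] is $O(1/N)$, and they verify these conditions for Gaussian targets. OLS updates are biased and can leave the parameter space, so none of these results covers LSVI.

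To our knowledge, the only available rate is therefore Theorem 3.3 of [1]. That theorem replaces OLS by an estimator computed from two independent samples, which its authors point out is less efficient. It also assumes that the iterates remain in a compact set, and it leaves the Monte Carlo constants unspecified.

### 1.1 Outline and contributions

Section 2 recalls the exact iteration and states a local form of the convexity assumption of [1]. Section 3 contains the main result, Theorem 3.3. The table compares it with the earlier theorem. Here $\delta$ is the failure probability, and constants other than $m,k,N,\delta$ are suppressed.

| | Theorem 3.3 of [1] | This paper |
|---|---|---|
| Estimator | two samples | OLS, or two samples |
| Bounded iterates | assumed | proved |
| Relative convexity and smoothness | global | global or local |
| Moments of $f$ | four | two |
| Draws per iteration | $km^3\log^2(m)/\delta$ | $m/\delta+\log k$ |
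| Term not vanishing with $k$ | $O(1/N)$ | $O(m^2/N^2)$, sharp in $N$ |
| Iterate controlled | average | average and last |

Section 3.2 removes the $N^{-2}$ term. Section 4 gives dimension-free constants for Gaussian families, and rates for the Gaussian schemes of [1], whose convergence was left open there. Section 5 proves two lower bounds, and Section 6 discusses limitations. All proofs are in Appendix B.

## 2 Exact LSVI

Densities are taken with respect to a fixed $\sigma$-finite measure on $\mathcal X$. Given $s:\mathcal X\to\mathbb R^{m-1}$, let

$$q_\eta=\exp\{\eta^\top s-A(\eta)\},\qquad \eta\in\mathcal V=\{\eta: A(\eta)<\infty\},$$

where $A$ is the log-partition function.

**Assumption 2.1** (Minimality and regularity). The functions $1,s_1,\dots,s_{m-1}$ are linearly independent, $\mathcal V$ is open, and $\mathbb E_\eta|f|<\infty$ for all $\eta\in\mathcal V$.

The moment parameter $\omega(\eta)=\mathbb E_\eta[s]$ is then a diffeomorphism from $\mathcal V$ onto an open convex set $\mathcal W$. The Fisher matrix $F_\eta=\mathrm{Cov}_\eta(s)$ is positive definite [8, Ch. 3], and we set $\|u\|_\eta^2=u^\top F_\eta u$. We index densities by $\eta$ or $\omega$ as convenient.

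The population regression of $f$ on $(1,s)$ has slope and residual

$$\phi(\eta)=F_\eta^{-1}\mathrm{Cov}_\eta(s,f),\qquad r_\eta=f-\mathbb E_\eta f-\phi(\eta)^\top\{s-\omega(\eta)\}.$$

The objective $l(\omega)=\mathrm{KL}(q_\omega\mid\bar\pi)$ has gradient $\nabla l(\omega)=\eta-\phi(\eta)$. Hence the exact LSVI iteration $\eta_{t+1}=(1-\varepsilon_t)\eta_t+\varepsilon_t\phi(\eta_t)$ is a mirror descent on $l$. The formulation in [1] also updates an intercept. We drop it, because it affects neither the sampling distribution nor the fitted slope.

Fix a critical point $\omega^*=\omega(\eta^*)$ of $l$. For $R\in(0,\infty]$, put

$$\Delta(\omega)=l(\omega)-l(\omega^*),\qquad K(\eta)=\mathrm{KL}(q_{\eta^*}\mid q_\eta),\qquad \mathcal B=\{\eta\in\mathcal V:K(\eta)\le R\}.$$

**Assumption 2.2** (Relative convexity and smoothness). There are $0<\mu\le L$ and a convex set $\mathcal U$, with $\omega(\mathcal B)\subset\mathcal U\subset\mathcal W$, such that for all $\omega,\omega'\in\mathcal U$,

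$$\mu\,\mathrm{KL}(q_{\omega'}\mid q_\omega)\le l(\omega')-l(\omega)-\nabla l(\omega)^\top(\omega'-\omega)\le L\,\mathrm{KL}(q_{\omega'}\mid q_\omega).\tag{1}$$

In particular, $l$ is convex and $\Delta\ge0$ on $\mathcal U$.

**Remark 2.3.** Assumption 2.5 of [1] imposes (1) globally, for the unnormalised divergence. Restricting it to densities of mass one gives Assumption 2.2 with $\mathcal U=\mathcal W$, the same $\mu$ and $L$, and every $R$. By continuity, Assumption 2.2 also holds for small $R$ at any local minimiser with a positive definite Hessian.

The unnormalised divergence from $cq_\omega$ to $\pi$, minimised over $c>0$, equals $(1-e^{-l(\omega)})\int\pi$. Its excess is at most $\Delta(\omega)\int\pi$, so bounds on $\Delta$ also control the objective of [1] at the best intercept.

## 3 Practical algorithms and their analysis

### 3.1 Generic LSVI

Let $\hat\phi(\eta)$ be the OLS slope of $f(X_i)$ on $(1,s(X_i))$, where $X_1,\dots,X_N$ are i.i.d. from $q_\eta$. Algorithm 1 of [1] is

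$$\hat\eta_{t+1}=(1-\varepsilon_t)\hat\eta_t+\varepsilon_t\hat\phi(\hat\eta_t),\qquad\hat\eta_0=\eta_0,\tag{2}$$

with a fresh sample at each step. The algorithm may do anything when the design is singular or the update leaves $\mathcal V$. Neither happens on the events constructed below.

We state the moment conditions in terms of the standardised regressors

$$y_\eta=\big(1,\ F_\eta^{-1/2}\{s-\omega(\eta)\}\big)\in\mathbb R^m,\qquad \mathbb E_\eta[y_\eta y_\eta^\top]=I .$$

**Assumption 3.1** (Moments). There are finite constants $h>1$, $\sigma\ge0$ and $\rho>0$, with $\rho^2\le R/2$, such that for all $\eta\in\mathcal B$,

$$\mathbb E_\eta[(u^\top y_\eta)^4]\le h|u|^4\quad(u\in\mathbb R^m),\qquad\qquad \mathbb E_\eta[r_\eta^2|y_\eta|^2]\le\sigma^2m,$$

$$\log\mathbb E_\eta \exp\big(u^\top\{s-\omega(\eta)\}\big)\le\|u\|_\eta^2\qquad\text{whenever }\|u\|_\eta\le\rho.\tag{3}$$

These constants are invariant under invertible affine changes of $s$. Since $\mathbb E_\eta|y_\eta|^2=m$, the constant $\sigma^2$ is a weighted mean square of the residual. It vanishes when $\bar\pi\in\mathcal Q$. For finite $R$, the assumption follows from square integrability.

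**Proposition 3.2.** Let Assumption 2.1 hold and let $R<\infty$. Then $\mathcal B$ is compact. If $\mathbb E_\eta[f^2]<\infty$ on a neighbourhood of $\mathcal B$, then Assumption 3.1 holds.

For deterministic step sizes, define

$$c_t=\varepsilon_t\prod_{j=0}^t\Big(1-\frac{\mu\varepsilon_j}2\Big)^{-1},\qquad C_k=\sum_{t<k}c_t,\qquad S_k=\sum_{t<k}\varepsilon_t^2,\qquad \bar\omega_k=\sum_{t<k}\frac{c_t}{C_k}\,\omega(\hat\eta_{t+1}).$$

We control the averaged and the last iterate together, through

$$\mathcal E_k=l(\bar\omega_k)-l(\omega^*)+\frac\mu2\,\mathrm{KL}(q_{\eta^*}\mid q_{\hat\eta_k}).$$

**Theorem 3.3** (Convergence rates for LSVI). Let Assumptions 2.1, 2.2 and 3.1 hold. Suppose that $K_0:=K(\eta_0)\le R/2$ and $0<\varepsilon_t\le1/(2L)$. Let $k\ge1$ and $\delta\in(0,1)$, and suppose that

$$N\ge324\,h\,\{m+2\log(4k/\delta)\},\tag{4}$$

$$N\ge\frac{\sigma^2m}{\rho^2}\max\Big\{\frac{16}{\mu^2},\ \frac{1216\,S_k}{\delta}\Big\}.\tag{5}$$

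1. There is an event $\mathcal A_k$, of probability at least $1-\delta$, on which $\hat\eta_0,\dots,\hat\eta_k$ are well defined and lie in $\mathcal B$.

2. We have
$$\mathbb E[\mathcal E_k\mathbf 1_{\mathcal A_k}]\le\frac{K_0}{C_k}+\frac{16\sigma^2m}{N}\sum_{t<k}\frac{c_t\varepsilon_t}{C_k}+\frac{16h\sigma^2m^2}{\mu N^2}.\tag{6}$$

3. Let $\varepsilon_t^{-1}=2L+\frac\mu4(t-k_0)_+$ for an integer $k_0\ge0$. Then $S_\infty\le k_0/(4L^2)+3/(L\mu)$, and for $k>k_0$,
$$\mathbb E[\mathcal E_k\mathbf 1_{\mathcal A_k}]\le\frac{32L^2K_0\,e^{-\mu k_0/(4L)}}{\mu(k-k_0)^2}+\frac{128\,\sigma^2m}{\mu(k-k_0)N}+\frac{16h\sigma^2m^2}{\mu N^2}.\tag{7}$$

Under the global assumption of [1], take $R=2K_0+1$. By Proposition 3.2, the theorem then applies from any starting point, for any $f$ that is square integrable under the members of $\mathcal Q$.

**Corollary 3.4** (Total number of evaluations). Let the assumptions of Theorem 3.3 hold with $\sigma>0$ and $K_0\le R/2$, and fix $\delta$. Given a budget $n$, use the schedule of item 3 with

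$$N=\lceil n^{2/3}\rceil,\qquad k=\lfloor n/N\rfloor,\qquad k_0=\lceil(4L/\mu)\log n\rceil .$$

Then (4) and (5) hold for large $n$, and

$$\mathbb E[\mathcal E_k\mathbf 1_{\mathcal A_k}]\le(128+o(1))\,\frac{\sigma^2m}{\mu n}.$$

With the same $k$ and $N$, the bound of [1] is no better than $O(n^{-2/3})$. When $\mu<L$, no tuning brings that bound below order $\log(n)/n$.

**Remark 3.5.** The theorem also holds for the two-sample estimator analysed in [1], with $\sigma^2$ replaced by $\sup_{\eta\in\mathcal B}\mathbb E_\eta[f^2(h+|y_\eta|^2/m)]$; see Appendix B.2. That constant involves all of $f$, whereas the constant for OLS involves only the residual.

**Remark 3.6.** The proof starts from the three-point argument for relatively smooth problems [9, 10]. As in [11], the noise is absorbed by a spare Bregman term. We do this with the Donsker-Varadhan inequality, so only the *error* of a step has to be small, in the Fisher norm at the current point. The step itself may be long. Local norms for the noise also appear in [12].

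The same inequality makes the bias enter squared. This effect is known for Euclidean gradient descent [13] and for averages of M-estimators [14]. The two-phase schedule is in the spirit of [15], and the stopping argument is of the kind used in [16].

### 3.2 Removing the bias at a fixed number of draws

Suppose that $\omega(\eta)$ and $F_\eta$ can be computed, as they can for the usual families. *Corrected LSVI* is iteration (2) with $\hat\phi(\eta)$ replaced by the output of the following procedure, which evaluates $f$ at $2N$ points.

1. Draw $X_1,\dots,X_N$ from $q_\eta$, and redraw the whole sample until $N^{-1}\sum_iy_\eta(X_i)y_\eta(X_i)^\top\succeq I/2$. This step does not evaluate $f$.
2. Compute the OLS fit $\hat f$ on this sample, with slope $\hat\phi$.
3. Draw a fresh sample $X'_1,\dots,X'_N$ from $q_\eta$ and return
$$\hat\phi+F_\eta^{-1}\frac1N\sum_{i=1}^N\{s(X_i')-\omega(\eta)\}\{f(X_i')-\hat f(X_i')\}.$$

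Step 3 is a classical control variate construction, called the debiased projection in [18]. Volume-rescaled sampling [19] also removes the bias of OLS, but it changes the sampling distribution.

**Theorem 3.7** (Convergence with fixed $N$). Let Assumptions 2.1, 2.2 and 3.1 hold, with $K_0\le R/2$ and $0<\varepsilon_t\le1/(2L)$. Suppose that $N\ge324h(m+3)$, that $S_\infty<\infty$, and that (5) holds with $S_\infty$ in place of $S_k$.

Then there is one event $\mathcal A$, of probability at least $1-\delta$, on which all iterates of corrected LSVI lie in $\mathcal B$. For every $k$, bound (6) holds with $\mathcal A$ in place of $\mathcal A_k$ and without its last term. So does (7), for its schedule. If $\sum_t\varepsilon_t=\infty$, then $\hat\eta_t\to\eta^*$ almost surely on $\mathcal A$.

## 4 Gaussian families

For Gaussian families, $h$ and $\rho$ depend neither on the dimension nor on the conditioning of the covariance.

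**Proposition 4.1.** For the full-covariance and the mean-field Gaussian families on $\mathbb R^d$, the fourth-moment bound and (3) hold on all of $\mathcal V$, with $h=81$ and any $\rho\le8^{-1/2}$.

Condition (4) thus asks for $N$ of order $d^2+\log(k/\delta)$ in the full-covariance case, and $d+\log(k/\delta)$ in the mean-field case. The powers of $d$ cannot be lowered, since OLS is undefined for $N<m$. The condition of [1] asks for order $kd^6/\delta$ and $kd^3/\delta$ respectively, up to logarithms.

The schemes LSVI-FC and LSVI-MF of [1] avoid matrix inversion by averaging $f$ against an orthonormal basis. They are unbiased, and our analysis covers them.

**Corollary 4.2.** Suppose that $\sigma_f^2=\sup_{\eta\in\mathcal B}\mathbb E_\eta[f^2|y_\eta|^2]/m$ is finite. Then Theorem 3.7 holds for LSVI-FC and LSVI-MF, with $\sigma_f$ in place of $\sigma$ and without the condition $N\ge324h(m+3)$.

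## 5 Lower bounds

We first show that the last term of (6) has the right order in $N$.

**Proposition 5.1** (The $N^{-2}$ term is attained). Let $\mathcal Q$ be the exponential distributions on $(0,\infty)$, and let $\pi(x)=x^{-1/2}e^{-x}$. Then Assumptions 2.1, 2.2 and 3.1 hold with $R=\infty$ and $\mu=L=1/2$.

There is $N_0$ such that the following holds for all $N\ge N_0$, all $\eta_0$, and all step sizes in $(0,1]$ with $\sum\varepsilon_t=\infty$ and $\sum\varepsilon_t^2<\infty$. Iteration (2) satisfies

$$\liminf_{k\to\infty}\Delta(\bar\omega_k)\ge N^{-2}\quad\text{and}\quad\liminf_{k\to\infty}\Delta(\omega(\hat\eta_k))\ge N^{-2}\qquad\text{almost surely}.$$

The second bound applies to all algorithms. Take $\mathcal Q=\{N(\eta,I_d):\eta\in\mathbb R^d\}$, with base measure $N(0,I_d)$ and $s(x)=x$. For this family $m=d+1$, one may take $h=3$, and (3) holds for every $\rho$.

**Theorem 5.2** (Minimax lower bound). Let $0<\mu\le1/2$ and $\sigma>0$, with $\sigma\ge2(1-2\mu)\sqrt m$. Let $n\ge\max(d^2,\sigma^2/\mu^2)$. Consider any algorithm, possibly adaptive and randomised, that evaluates $f$ at $n$ points and returns $\hat\omega$.

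There is a target satisfying Assumptions 2.1, 2.2 and 3.1, with $R=\infty$ and constants $\mu$, $L=3\mu$ and $\sigma$, for which

$$\mathbb P\Big(l(\hat\omega)-l(\omega^*)\ge10^{-6}\,\frac{\sigma^2m}{\mu n}\Big)\ge\frac18 .$$

By Corollary 3.4 with $\delta=1/20$ and Markov's inequality, LSVI has error at most $C\sigma^2m/(\mu n)$ with probability at least $9/10$, for large $n$ and a universal $C$. Over this range of parameters, LSVI is therefore minimax optimal jointly in $\sigma$, $m$, $\mu$ and $n$.

The proof combines the random signs used in lower bounds for Monte Carlo integration [20] with Assouad's method [21]. See [22] for related bounds with noisy oracles.

## 6 Limitations

As in [1], expectations are taken on an event of high probability, and the required $N$ is polynomial in $1/\delta$. Our step sizes are limited to $1/(2L)$ rather than $1/L$, and our weights use $\mu/2$ rather than $\mu$. The schedule requires bounds on both constants, and we do not analyse the adaptive schedule of [1].

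When Assumption 2.2 holds only locally, the conclusion concerns a local minimiser and needs a nearby start. The constants $h,\rho,\sigma$ may deteriorate as $R$ grows, and $\sigma$ typically grows with the dimension. Finally, Theorem 5.2 concerns one family and uses discontinuous targets. It does not exclude faster rates for smooth targets.

## A Notations and cited results

We write $|\cdot|$ for the Euclidean norm and $x_+=\max(x,0)$. The dual norm of $\|\cdot\|_\eta$ is $\|v\|_{\eta,*}=|F_\eta^{-1/2}v|$. The symbol $\mathbb E_t$ denotes expectation given the samples of iterations $0,\dots,t-1$. We use three published results.

**Lower tail of Gram matrices** [17, Theorem 3.1 of the arXiv version]. Let $y_1,\dots,y_N$ be i.i.d. in $\mathbb R^m$, with $\mathbb E[yy^\top]=I$ and $\mathbb E(u^\top y)^4\le h|u|^4$ for all $u$. With probability at least $1-p$,

$$\lambda_{\min}\Big(\frac1N\sum_iy_iy_i^\top\Big)\ge1-9\sqrt{\frac{h\{m+2\log(2/p)\}}N}.\tag{8}$$

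The cited statement has the smaller constant $7$ in place of $9$.

**Hypercontractivity** [23, Ch. 5]. A polynomial $P$ of degree at most two in a Gaussian vector satisfies $\mathbb E[P^4]\le81\,\mathbb E[P^2]^2$.

**Robbins-Siegmund theorem** [24]. Let $Y_t,Z_t\ge0$ be adapted, with $\mathbb E_tY_{t+1}\le(1+a_t)Y_t-Z_t+b_t$ for summable constants $a_t,b_t\ge0$. Then, almost surely, $Y_t$ converges and $\sum Z_t<\infty$.

## B Proofs

### B.1 The moment constants

Applying the Cauchy-Schwarz inequality to each coordinate of $y_\eta$, the fourth-moment bound gives

$$\mathbb E_\eta[(u^\top y_\eta)^2|y_\eta|^2]\le hm|u|^2.\tag{9}$$

*Proof of Proposition 3.2.* We have $K(\eta)=A(\eta)-A(\eta^*)-\omega^{*\top}(\eta-\eta^*)$. Extended by $+\infty$ outside $\mathcal V$, this function is convex, and it is lower semicontinuous by Fatou's lemma. Its unique minimiser is $\eta^*$. Its sublevel sets are therefore compact.

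The moments of $s$ are continuous in $\eta$ and $F_\eta\succ0$, so a finite $h$ exists. By uniform continuity, there is $\rho\in(0,\sqrt{R/2}]$ such that $\eta+u\in\mathcal V$ and $F_{\eta+u}\preceq2F_\eta$ whenever $\eta\in\mathcal B$ and $\|u\|_\eta\le\rho$. The left side of (3) equals $\int_0^1(1-a)\,u^\top F_{\eta+au}u\,da$, which is then at most $\|u\|_\eta^2$.

The Laplace transform $\eta\mapsto\int f^2e^{\eta^\top s}$ is finite near $\mathcal B$. It is therefore smooth there, and may be differentiated under the integral. Hence $\mathbb E_\eta[f^2|y_\eta|^2]$ is bounded on $\mathcal B$. Finally, $r_\eta=f-z^\top y_\eta$ with $z=\mathbb E_\eta[fy_\eta]$ and $|z|^2\le\mathbb E_\eta[f^2]$. By (9), a finite $\sigma$ exists. ∎

*Proof of Proposition 4.1.* The value $h=81$ is hypercontractivity. After standardising and rotating, we can write

$$u^\top(s-\omega)=\sum_i\{b_iZ_i+\lambda_i(Z_i^2-1)\},\qquad\|u\|_\eta^2=\sum_i(b_i^2+2\lambda_i^2),$$

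with independent standard normal $Z_i$. If $\|u\|_\eta^2\le1/8$, then $|\lambda_i|\le1/4$. The left side of (3) is then

$$\sum_i\Big\{-\lambda_i-\tfrac12\log(1-2\lambda_i)+\frac{b_i^2}{2(1-2\lambda_i)}\Big\}\le\sum_i\frac{\lambda_i^2+b_i^2/2}{1-2|\lambda_i|}\le\|u\|_\eta^2.\qquad∎$$

### B.2 Bias and variance of the regression estimates

Fix $\eta\in\mathcal B$. Write $y=y_\eta$, $r=r_\eta$ and $y_i=y(X_i)$, and set

$$z=\mathbb E_\eta[fy],\qquad\hat G=\frac1N\sum_iy_iy_i^\top,\qquad\mathcal G=\{\hat G\succeq I/2\}.$$

Then $f=z^\top y+r$ and $\mathbb E_\eta[ry]=0$. For $x\in\mathbb R^m$, let $Px$ be the coefficient of $s$ in the affine function $x^\top y$. Thus $Pz=\phi(\eta)$ and $\|Px\|_\eta\le|x|$.

**Lemma B.1** (OLS). There is a random vector $e$ such that $\hat\phi(\eta)=\phi(\eta)+e$ on $\mathcal G$, and

$$\|\mathbb Ee\|_\eta\le\frac{2\sqrt h\,\sigma m}N,\qquad\mathbb E\|e\|_\eta^2\le\frac{4\sigma^2m}N.$$

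*Proof.* Let $\zeta=N^{-1}\sum_ir(X_i)y_i$. Then

$$\mathbb E\zeta=0,\qquad\mathbb E|\zeta|^2\le\sigma^2m/N.\tag{10}$$

On $\mathcal G$, the OLS coefficient is $z+\hat G^{-1}\zeta$. Define

$$x=\zeta+\mathbf 1_{\mathcal G}\,(I-\hat G)\hat G^{-1}\zeta,\qquad e=Px.$$

We have $x=\hat G^{-1}\zeta$ on $\mathcal G$, and $x=\zeta$ elsewhere. So $|x|\le2|\zeta|$, which gives the second bound.

For a unit vector $u$, (9) gives $\mathbb E|(I-\hat G)u|^2\le hm/N$. By (10) and the Cauchy-Schwarz inequality,

$$|u^\top\mathbb Ex|=\Big|\mathbb E\big[\mathbf 1_{\mathcal G}\{(I-\hat G)u\}^\top\hat G^{-1}\zeta\big]\Big|\le\sqrt{\frac{hm}N}\cdot2\sqrt{\frac{\sigma^2m}N}.\qquad∎$$

The proof uses no property of $\zeta$ other than (10). The two-sample estimator of [1] has coefficient $\hat G^{-1}\hat z$, where $\hat z$ averages $fy$ over an independent sample. This equals $z+\hat G^{-1}\zeta$ with $\zeta=\hat z-\hat Gz$. That vector is centred, and by (9),

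$$N\,\mathbb E|\zeta|^2\le\mathbb E_\eta[f^2|y|^2]+hm\,\mathbb E_\eta[f^2].$$

Theorem 3.3 uses the estimator only through Lemma B.1 and the probability of $\mathcal G$, so this proves Remark 3.5.

**Lemma B.2** (Corrected estimator). If $N\ge324h(m+3)$, the error $e$ of the estimator of Section 3.2 satisfies $\mathbb Ee=0$ and $\mathbb E\|e\|^2_\eta\le4\sigma^2m/N$.

*Proof.* By (8) with $p=1/2$, we have $\mathbb P(\mathcal G)\ge1/2$. Write $\hat f=(z+x)^\top y$. The first sample is conditioned on $\mathcal G$, so (10) gives $\mathbb E|x|^2\le8\sigma^2m/N$. The final error is $e=Px'$, where

$$x'=x+\frac1N\sum_iy(X_i')\{r(X_i')-x^\top y(X_i')\}.$$

Given $x$, each summand has mean $-x$, so $x'$ is centred. By (9),

$$\mathbb E|x'|^2\le\frac{2\sigma^2m+2hm\,\mathbb E|x|^2}N\le\frac{2\sigma^2m}N\Big(1+\frac{8hm}N\Big)\le\frac{4\sigma^2m}N.\qquad∎$$

### B.3 A descent lemma that keeps the iterate in the parameter space

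Let $\eta\in\mathcal B$ and $\omega=\omega(\eta)$. For any $\omega'\in\mathcal W$, the Donsker-Varadhan inequality and (3) give

$$u^\top(\omega'-\omega)\le\mathrm{KL}(q_{\omega'}\mid q_\omega)+\|u\|_\eta^2\qquad\text{whenever }\|u\|_\eta\le\rho.\tag{11}$$

Taking $\omega'=\omega^*$ and maximising over $\|u\|_\eta=\rho$, we get

$$\|\omega-\omega^*\|_{\eta,*}\le K(\eta)/\rho+\rho.\tag{12}$$

**Lemma B.3.** Let $K(\eta)<R$, $0<\varepsilon\le1/(2L)$ and $2\varepsilon\|e\|_\eta\le\rho$. Put

$$\eta^+=(1-\varepsilon)\eta+\varepsilon\{\phi(\eta)+e\},\qquad U=(1-\mu\varepsilon)K(\eta)+\varepsilon e^\top(\omega-\omega^*)+2\varepsilon^2\|e\|_\eta^2.$$

If $U<R$, then $\eta^+\in\mathcal B$ and $K(\eta^+)+\varepsilon\Delta(\omega(\eta^+))\le U$.

*Proof.* Let $g=\nabla l(\omega)=\eta-\phi(\eta)$. For $a\in[0,\varepsilon]$, let $\eta_a=\eta+a(e-g)$, and let $U_a$ be $U$ with $a$ in place of $\varepsilon$.

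Suppose first that $\eta_a\in\mathcal B$. Write $\omega_a=\omega(\eta_a)$ and $D=\mathrm{KL}(q_{\eta_a}\mid q_\eta)$. Since $D=\omega_a^\top(\eta_a-\eta)-A(\eta_a)+A(\eta)$, we have

$$K(\eta_a)=K(\eta)+a(e-g)^\top(\omega_a-\omega^*)-D.$$

The upper bound in (1) at $\omega'=\omega_a$ and the lower bound at $\omega'=\omega^*$ give

$$g^\top(\omega_a-\omega^*)\ge\Delta(\omega_a)-LD+\mu K(\eta).$$

Inequality (11) with $u=2ae$ gives $ae^\top(\omega_a-\omega)\le D/2+2a^2\|e\|_\eta^2$. Combining these three relations,

$$K(\eta_a)+a\Delta(\omega_a)\le U_a-(\tfrac12-aL)D\le U_a.\tag{13}$$

It remains to show that $\eta_\varepsilon\in\mathcal B$. The map $a\mapsto U_a$ is convex, so $U_a\le\bar U:=\max\{K(\eta),U\}<R$. Let

$$\mathcal I=\{a\in[0,\varepsilon]:\eta_a\in\mathcal V,\ K(\eta_a)\le\bar U\}.$$

This set contains $0$. It is closed, because $K$ extended by $+\infty$ is lower semicontinuous. It is also open in $[0,\varepsilon]$. Indeed, if $a\in\mathcal I$ and $a'$ is close to $a$, then $\eta_{a'}\in\mathcal V$ and $K(\eta_{a'})<R$. So (13) applies at $a'$ and gives $K(\eta_{a'})\le\bar U$.

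Hence $\mathcal I=[0,\varepsilon]$, and (13) holds at $a=\varepsilon$. ∎

### B.4 Convergence analysis of the stochastic iteration

**Lemma B.4.** Let Assumptions 2.1 and 2.2 hold, and let (3) hold on $\mathcal B$ with $\rho^2\le R/2$. Let $K_0\le R/2$ and $0<\varepsilon_t\le1/(2L)$. Suppose that, for each $\eta\in\mathcal B$, the estimator used in (2) equals $\phi(\eta)+e(\eta)$ outside an event of probability at most $p$, where

$$\|\mathbb Ee(\eta)\|_\eta\le\beta\le\frac{\mu\rho}4,\qquad\mathbb E\|e(\eta)\|_\eta^2\le v\le\frac{\mu^2\rho^2}4.$$

Then there are decreasing events $\mathcal A_k$, on which $\hat\eta_0,\dots,\hat\eta_k\in\mathcal B$, such that

$$\mathbb P(\mathcal A_k^c)\le kp+\frac{152\,vS_k}{\rho^2},\qquad\mathbb E[\mathcal E_k\mathbf 1_{\mathcal A_k}]\le\frac{K_0}{C_k}+4v\sum_{t<k}\frac{c_t\varepsilon_t}{C_k}+\frac{4\beta^2}\mu.$$

If moreover $\beta=0$, $S_\infty<\infty$ and $\sum\varepsilon_t=\infty$, then $\hat\eta_t\to\eta^*$ almost surely on $\bigcap_k\mathcal A_k$.

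*Proof.* **Step 1: an auxiliary sequence.** We define a sequence $(\eta_t)$ from $\eta_0$, using the same random seeds as the algorithm. Suppose that $K_t:=K(\eta_t)<R$. Write $\omega_t=\omega(\eta_t)$ and $\|\cdot\|=\|\cdot\|_{\eta_t}$, and set

$$e_t=e(\eta_t)\,\mathbf 1\{2\varepsilon_t\|e(\eta_t)\|\le\rho\},\qquad Q_t=2\varepsilon_t^2\|e_t\|^2,$$

$$U_t=(1-\mu\varepsilon_t)K_t+\varepsilon_te_t^\top(\omega_t-\omega^*)+Q_t.$$

If $U_t\ge R$, stop and put $T=t$. Otherwise, let $\eta_{t+1}=(1-\varepsilon_t)\eta_t+\varepsilon_t\{\phi(\eta_t)+e_t\}$. Put $T=\infty$ if the sequence never stops. By Lemma B.3,

$$K_{t+1}+\varepsilon_t\Delta(\omega_{t+1})\le U_t<R\qquad(t<T).\tag{14}$$

The event $\{T\ge t\}$ is determined by iterations $0,\dots,t-1$. By (12) and induction, each $K_t$ and $U_t$ is bounded on this event, even when $R=\infty$.

Let $\mathcal A_k$ be the event that $T\ge k$ and that, for every $t<k$, no truncation occurs and the estimator at $\eta_t$ equals $\phi(\eta_t)+e(\eta_t)$. On $\mathcal A_k$ we have $\hat\eta_t=\eta_t$ for $t\le k$.

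**Step 2: the bias.** On $\{T\ge t\}$, let $b_t=\mathbb E_te_t$. Truncation changes the mean by at most $2\varepsilon_tv/\rho$ in norm. This is at most $\mu\rho/4$, because $\varepsilon_t\le1/(2\mu)$. Hence

$$\|b_t\|\le\mu\rho/2,\qquad\|b_t\|^2\le2\beta^2+2(2\varepsilon_tv/\rho)^2\le2\beta^2+\mu\varepsilon_tv.\tag{15}$$

Apply (11) with $u=-2b_t/\mu$ and $\omega'=\omega^*$. This gives $b_t^\top(\omega_t-\omega^*)\le\mu K_t/2+2\|b_t\|^2/\mu$. With the martingale difference $M_t=\varepsilon_t(e_t-b_t)^\top(\omega_t-\omega^*)$, we obtain

$$U_t\le\Big(1-\frac{\mu\varepsilon_t}2\Big)K_t+\frac{2\varepsilon_t}\mu\|b_t\|^2+M_t+Q_t.\tag{16}$$

We set $M_t=Q_t=0$ for $t>T$.

**Step 3: the expected error.** Let $Y_t=K_t\mathbf 1\{T\ge t\}$ and $\Gamma_t=\Delta(\omega_t)\mathbf 1\{T\ge t\}$. On $\{T=t\}$ we have $U_t\ge R>0$, so (14) gives

$$Y_{t+1}+\varepsilon_t\Gamma_{t+1}\le U_t\mathbf 1\{T\ge t\}.$$

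By (15) and (16),

$$\mathbb E_t[Y_{t+1}+\varepsilon_t\Gamma_{t+1}]\le\Big(1-\frac{\mu\varepsilon_t}2\Big)Y_t+4\varepsilon_t^2v+\frac{4\varepsilon_t\beta^2}\mu.\tag{17}$$

Let $w_t=\prod_{j<t}(1-\mu\varepsilon_j/2)^{-1}$. Then $c_t=\varepsilon_tw_{t+1}$ and $w_{t+1}-w_t=\mu c_t/2$, so $w_k=1+\mu C_k/2$. Multiply (17) by $w_{t+1}$, take expectations and sum over $t<k$:

$$w_k\,\mathbb EY_k+\sum_{t<k}c_t\,\mathbb E\Gamma_{t+1}\le K_0+4v\sum_{t<k}c_t\varepsilon_t+\frac{4\beta^2}\mu C_k.$$

Divide by $C_k$. The error bound follows from $w_k/C_k\ge\mu/2$, the convexity of $l$ on $\mathcal U$, and the inclusion $\mathcal A_k\subset\{T\ge k\}$.

Under the additional conditions of the lemma, (17) and the Robbins-Siegmund theorem show that $Y_t$ converges and $\sum\varepsilon_tY_t<\infty$. Thus $Y_t\to0$. Since $K$ has compact sublevel sets and vanishes only at $\eta^*$, we get $\hat\eta_t\to\eta^*$ on $\bigcap_k\mathcal A_k$.

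**Step 4: the probability of stopping.** If $R=\infty$, the sequence never stops. Let $R<\infty$. By (15) and $\rho^2\le R/2$, the second term on the right of (16) is at most $(\mu\varepsilon_t/2)(R/2)$. Therefore

$$U_t-R/2\le(K_t-R/2)_++M_t+Q_t.$$

Suppose that $T<k$. Let $j$ be the last index in $\{0,\dots,T\}$ with $K_j\le R/2$, which exists because $K_0\le R/2$. Iterating the last display from $j$ to $T$, and using $K_{t+1}\le U_t$, we get

$$R/2\le U_T-R/2\le\sum_{t=j}^T(M_t+Q_t).$$

So either $\max_{i\le k}|\sum_{t<i}M_t|\ge R/8$, or $\sum_{t<k}Q_t\ge R/4$.

By (12), $\|\omega_t-\omega^*\|_{\eta_t,*}\le3R/(2\rho)$, whence $\mathbb E[M_t^2]\le9R^2\varepsilon_t^2v/(4\rho^2)$. Doob's maximal inequality and Markov's inequality give

$$\mathbb P(T<k)\le\frac{144\,vS_k}{\rho^2}+\frac{8vS_k}R\le\frac{148\,vS_k}{\rho^2}.$$

A truncation occurs at step $t$ with probability at most $4\varepsilon_t^2v/\rho^2$. The estimator differs from $\phi(\eta_t)+e(\eta_t)$ with probability at most $p$. A union bound completes the proof. ∎

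*Proof of Theorem 3.3.* By (4) and (8), $\mathbb P(\mathcal G^c)\le p:=\delta/(2k)$ at every $\eta\in\mathcal B$. Lemma B.1 provides $\beta=2\sqrt h\,\sigma m/N$ and $v=4\sigma^2m/N$.

Condition (5) gives $v\le\mu^2\rho^2/4$ and $152vS_k/\rho^2\le\delta/2$. The geometric mean of (4) and (5) gives $N\ge72\sqrt h\,\sigma m/(\mu\rho)$, so $\beta\le\mu\rho/4$. Items 1 and 2 now follow from Lemma B.4.

For item 3, put

$$t_0=8L/\mu\ge8,\qquad \Pi=(t_0-1)(t_0-2)\le t_0^2,\qquad k_1=k-k_0,\qquad w=w_{k_0}\ge e^{\mu k_0/(4L)}.$$

For $t=k_0+j$ with $j\ge0$, we have $\varepsilon_t=4/\{\mu(j+t_0)\}$. Hence

$$S_\infty\le\frac{k_0}{4L^2}+\frac{16}{\mu^2(t_0-1)}\le\frac{k_0}{4L^2}+\frac3{L\mu}.$$

For these $t$, the product defining $w_{t+1}$ telescopes to $w(j+t_0)(j+t_0-1)/\Pi$. Thus

$$c_t=\frac{4w(j+t_0-1)}{\mu\Pi},\qquad c_t\varepsilon_t\le\frac{16w}{\mu^2\Pi}.$$

The first phase contributes

$$\sum_{t<k_0}c_t\varepsilon_t=\frac{C_{k_0}}{2L}\le\frac w{L\mu}\le\frac{8wt_0}{\mu^2\Pi}.$$

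Summing over $j<k_1$,

$$C_k\ge\frac{2wk_1(k_1+t_0)}{\mu\Pi},\qquad\sum_{t<k}c_t\varepsilon_t\le\frac{16w(k_1+t_0)}{\mu^2\Pi}.$$

It follows that $\sum_{t<k}c_t\varepsilon_t/C_k\le8/(\mu k_1)$ and $1/C_k\le32L^2/(\mu wk_1^2)$. Substituting in (6) gives (7). ∎

*Proof of Corollary 3.4.* The right sides of (4) and (5) are $O(\log n)$, and $(k-k_0)N=(1-o(1))n$. The first and last terms of (7) are $O(n^{-5/3})$ and $O(n^{-4/3})$. ∎

*Proof of Theorem 3.7.* By Lemma B.2, Lemma B.4 applies with $p=\beta=0$ and $v=4\sigma^2m/N$. Take $\mathcal A=\bigcap_k\mathcal A_k$. ∎

*Proof of Corollary 4.2.* Both schemes estimate the coefficients of $f$ in an orthonormal basis of the span of $(1,s)$ by sample means. The fitted function does not depend on the choice of basis, so the slope is $P\{N^{-1}\sum_if(X_i)y_i\}$. This estimator is unbiased, with mean square error at most $\sigma_f^2m/N$ in $\|\cdot\|_\eta$. Apply Lemma B.4 as above. ∎

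### B.5 The limiting error of LSVI

*Proof of Proposition 5.1.* Write $\eta=-\lambda$ and $\omega=1/\lambda$. The negative entropy of $q_\omega$ is $-\log\omega-1$, and $l(\omega)=\omega-\frac12\log\omega+\text{const}$. So (1) holds with equality for $\mu=L=1/2$. Moreover $\omega^*=1/2$, and

$$\Delta(\omega)=\tfrac12\{2\omega-1-\log(2\omega)\}\ge\tfrac14(1-2\omega)^2\qquad(\omega\le1/2).\tag{18}$$

By scaling, the law of $(y_\eta,r_\eta)$ does not depend on $\eta$. Assumption 3.1 therefore holds with $R=\infty$.

Let $E_1,\dots,E_N$ be independent standard exponentials. Let $U$ be the unbiased sample covariance of the pairs $(E_i,\log E_i)$, and $W$ the unbiased sample variance of the $E_i$. Put $B=U/W$. Since the logarithm is increasing, $U\ge0$. Iteration (2) reads

$$\lambda_{t+1}=(1-\varepsilon_t)\lambda_t+\varepsilon_t(1+\lambda_tB_t/2),\tag{19}$$

where the $B_t$ are independent copies of $B$. In particular, $\lambda_t>0$ for all $t$.

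We next bound $\mathbb EB$ from below. Let $x=E_1-1$ and $x'=\log E_1-\mathbb E\log E_1$. Differentiating the Gamma integral gives $\mathbb E[E_1^jx']=j!\sum_{i=1}^j1/i$. Hence

$$\mathbb E[xx']=1,\qquad\mathbb E[x^3x']=11-9+3=5,\qquad\mathbb E[x^2]=1,\qquad\mathbb E[x^4]=9.$$

Put $a=U-1$ and $b=W-1$, which are both centred. They are the sample means of $xx'-1$ and $x^2-1$, up to terms that are $O(1/N)$ in every $L^q$ with $q<\infty$. So both are $O(N^{-1/2})$ in these norms, and

$$\mathbb E[ab]=4/N+O(N^{-3/2}),\qquad\mathbb E[b^2]=8/N+O(N^{-3/2}).$$

For $b>-1$ we have $(1+b)^{-1}\ge1-b+b^2-b^3$. As $1+a\ge0$,

$$\mathbb EB\ge\mathbb E[(1+a)(1-b+b^2-b^3)]=1+4/N+O(N^{-3/2}).$$

For large $N$, we can therefore choose $H<\infty$ such that $B'=\min(B,H)$ has mean exactly $1+2/N$.

Let $\lambda'_t$ solve (19) from $\lambda_0$, with $B'_t$ in place of $B_t$. The recursion is monotone in both $\lambda_t$ and $B_t$, so $\lambda_t\ge\lambda'_t$. Put $\lambda_\infty=2/(1-2/N)$ and $Y_t=(\lambda'_t-\lambda_\infty)^2$. The conditional mean of $\lambda'_{t+1}-\lambda'_t$ is $-\varepsilon_t(\lambda'_t-\lambda_\infty)/\lambda_\infty$. Since $B'$ is bounded, there is a constant $C$ such that

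$$\mathbb E_tY_{t+1}\le(1+C\varepsilon_t^2)Y_t-2\varepsilon_tY_t/\lambda_\infty+C\varepsilon_t^2.$$

The Robbins-Siegmund theorem gives $\lambda'_t\to\lambda_\infty$ almost surely. Thus $\limsup_t2\omega(\hat\eta_t)\le1-2/N$. The same bound holds for $2\bar\omega_k$, because $C_k\to\infty$. Now apply (18). ∎

### B.6 The minimax lower bound

*Proof of Theorem 5.2.* For this family, $\omega=\eta$ and $\mathrm{KL}(q_{\omega'}\mid q_\omega)=|\omega'-\omega|^2/2$. Put

$$c=\frac1{4\sqrt n},\qquad\tau=\frac\sigma6,\qquad b=\tau ce^{-1/2}.$$

The condition on $n$ gives $cd\le1/2$ and $b\le\mu/2$.

**Step 1: a random target.** Draw $a$ uniformly from $\{-1,1\}^d$, and let $p_a(x)=c\sum_ja_j\sin x_j$, so that $|p_a|\le1/2$. Split $[0,2\pi)^d$ into $J^d$ equal cubes. Given $a$, assign to the cubes independent signs, each with mean equal to the value of $p_a$ at the centre of its cube. Extend periodically to get $\xi:\mathbb R^d\to\{-1,1\}$, and set

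$$f(x)=\tfrac12(1-2\mu)|x|^2+\tau\xi(x).$$

Since $\mu>0$, the function $e^f$ is integrable under $N(0,I_d)$. With $\chi(\omega)=\mathbb E_\omega[\xi-p_a]$, the objective is

$$l(\omega)=\sum_j(\mu\omega_j^2-ba_j\sin\omega_j)-\tau\chi(\omega)+\text{const}.\tag{20}$$

**Step 2: the assumptions hold.** Let $\alpha_\kappa$, for $\kappa\in\mathbb Z^d$, be the Fourier coefficients of $\xi-p_a$. Given $a$, each has variance at most $J^{-d}$. Its mean is bounded by the largest oscillation of $p_a$ on a cube. So $\sup_\kappa\mathbb E|\alpha_\kappa|\to0$ as $J\to\infty$.

We have $\chi(\omega)=\sum_\kappa\alpha_\kappa e^{-|\kappa|^2/2}e^{i\kappa^\top\omega}$. It follows that $\sup|\chi|$ and $\sup\|\nabla^2\chi\|_{\mathrm{op}}$ tend to zero in mean. Fix $J$ so large that the event

$$\Omega=\Big\{\tau\sup\|\nabla^2\chi\|_{\mathrm{op}}\le\frac\mu2,\quad\tau\sup|\chi|\le\frac{db^2}{160\mu}\Big\}$$

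has probability at least $1-1/56$. On $\Omega$, (20) gives $\mu I\preceq\nabla^2l\preceq3\mu I$ everywhere. So $l$ has a unique minimiser, and Assumption 2.2 holds with $R=\infty$.

To bound the residual, write $Z=x-\omega$ and $y=(1,Z)$, and consider the norm $\|u\|_y^2=\mathbb E[u^2|y|^2]/m$. The residual of $|x|^2/2$ is $(|Z|^2-d)/2$, whose squared norm is $d/2+2d/(d+1)\le m$. The function $\xi$ has norm $1$, and its regression fit has norm at most $\sqrt3$ by (9). Therefore

$$\|r_\eta\|_y\le(1-2\mu)\sqrt m+(1+\sqrt3)\tau\le\sigma,$$

and Assumption 3.1 holds.

**Step 3: the signs $a_j$ cannot be recovered.** An evaluation of $f$ reveals the sign of one cube, and a repeated visit to a cube reveals nothing new. Let $a$ and $a'$ differ in one coordinate. The corresponding means $p,p'$ of any sign satisfy $|p-p'|\le2c$ and $|p'|\le1/2$. The KL divergence between the two laws of that sign is at most their $\chi^2$ divergence,

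$$\frac{(p-p')^2}{1-p'^2}\le\frac{16c^2}3.$$

By the chain rule, the two laws of the algorithm's transcript are within KL divergence $16nc^2/3=1/3$. By Pinsker's inequality, they are within total variation $1/2$. Hence $\mathbb P(a_j\hat\omega_j\le0)\ge1/4$ for every $j$.

Let $H$ be the number of indices $j$ with $a_j\hat\omega_j\le0$. Since $\mathbb EH\ge d/4$ and $H\le d$, we have $\mathbb P(H\ge d/8)\ge1/7$.

**Step 4: the cost of a wrong sign.** The function $u\mapsto\mu u^2-b\sin u$ is non-negative for $u\le0$. At $u=b/(2\mu)\le1/4$ we have $\sin u\ge0.9u$, so its value there is at most $-b^2/(5\mu)$. Each wrong sign thus adds at least $b^2/(5\mu)$ to the excess of the sum in (20).

The event $\Omega\cap\{H\ge d/8\}$ has probability at least $1/7-1/56=1/8$. On this event,

$$l(\hat\omega)-l(\omega^*)\ge\frac{db^2}{40\mu}-2\tau\sup|\chi|\ge\frac{db^2}{80\mu}=\frac{d\,\sigma^2}{46080\,e\,\mu n}\ge10^{-6}\,\frac{\sigma^2m}{\mu n},$$

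where we used $d\ge m/2$. The probability $1/8$ is an average over $(a,\xi)$. So, for at least one realisation in $\Omega$, the inequality holds with probability at least $1/8$ over the randomness of the algorithm. ∎
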